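# Sharp Nuclear Norm Thresholds for Positive Semidefinite Matrices with $\mu r\le n^c$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to within $O(\mu rn)$, how many random entries nuclear norm minimization needs to recover the worst $n\times n$ positive semidefinite matrix of rank $r$ and coherence $\mu\ge2$, provided $\mu r\le n^{c}$ for a small absolute constant $c$. The answer is $\mu rn(\log(n/\mu)+\log\log n)$. For general matrices in the same range it is $\mu rn\log(rn+(n/\mu)\log n)$. Both results follow from a criterion that holds for every matrix of every rank. Once $C\mu rn\log(2\mu r)$ entries are sampled, recovery is decided by testing each row and column on its own, up to a small margin and a small failure probability. An example shows that the factor $\log(2\mu r)$ cannot be lowered in general.

## 1 Introduction

Matrix completion is the task of filling in a low-rank matrix $M$ from its entries on a small set $\Omega$. The standard method minimizes the nuclear norm, the sum of the singular values:

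$$\text{minimize } \|Z\|_* \quad\text{subject to } Z_{ij}=M_{ij},\ (i,j)\in\Omega. \tag{1.1}$$

We say that $M$ is *recovered* if it is the unique minimizer. Candès and Recht [1] proved that a random sample suffices when the singular vectors are spread out.

**Definition 1.1** (Coherence). Let $M=U\Sigma V^*$ be the compact singular value decomposition of a real $n\times n$ matrix of rank $r\ge1$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. The matrix is *$\mu$-incoherent* if all these rows have squared norm at most $\mu r/n$.

Throughout, each of the $n^2$ positions is sampled independently with probability $p=\lambda\mu r/n$, so the expected sample size is $\lambda\mu rn$. The program is not told whether $M$ is symmetric.

Candès and Tao [2] showed by a coupon collector argument that $\lambda$ must be of order at least $\log n$ in the worst case. Gross [3] and Recht [4] reached order $\log^2n$ under an extra bound on the entries of $UV^*$, which Chen [5] removed. For positive semidefinite matrices, Narasimhan [6] proposed rejecting bad columns of the dual certificate and stated a bound of order $\log n\log\log n$. That report asks whether the $\log\log n$ is needed, and how rows and columns could both be rejected. Ding and Chen [7] obtained order $\log n\log(2\mu r)$ for general matrices. Recently Hariri [8] and Yan et al. [9] obtained $\lambda\ge C\log n$ with a large constant $C$.

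These results give the worst-case order. They do not locate the threshold, separate positive semidefinite matrices from the rest, or say when a particular matrix is recovered. Our first theorem addresses the first two questions.

**Theorem 1.2.** *There is an absolute constant $c_*>0$ with the following property. Let $n\to\infty$ and $\omega\to\infty$, with $\mu\ge2$ and $\mu r\le n^{c_*}$. Put*

$$\lambda_{\rm psd}=\log\frac n\mu+\log\log n,\qquad \lambda_{\rm gen}=\log\Big(rn+\frac n\mu\log n\Big).$$

*(a) If $\lambda\ge\lambda_{\rm psd}+\omega$, each $\mu$-incoherent positive semidefinite matrix of rank $r$ is recovered with probability $1-o(1)$. If $\lambda\le\lambda_{\rm psd}-\omega$, some such matrix is recovered with probability $o(1)$.*

*(b) The same statements hold for general $\mu$-incoherent matrices of rank $r$, with $\lambda_{\rm gen}$ in place of $\lambda_{\rm psd}$. If $\lambda\le\log(rn)-\omega$, every algorithm has success probability $o(1)$ on some such matrix.*

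So a $\log\log n$ is needed for positive semidefinite matrices, but as an additive term. When $r$ is a small power of $n$, these matrices need fewer entries than general ones by a constant factor.

The theorem comes from a criterion for individual matrices.

**Definition 1.3** (Cost). A *line* is a row or a column. The *cost* of row $i$ is

$$\rho_i=\min\Big\{\|y\|:\ \sum_{j:(i,j)\in\Omega}y_jv_j=u_i\Big\},$$

with $\min\emptyset=\infty$. The cost of a column is defined by exchanging $U$ and $V$. Let $\rho$ be the largest of the $2n$ costs.

Our main result is the following.

**Theorem 1.4.** *There are absolute constants $C_0,C_1,c_0>0$ such that the following holds for every $\mu$-incoherent $M$ of any rank $r$. If $\rho>1$, then $M$ is not a minimizer of (1.1). Conversely, if $\lambda\ge C_0\log(2\mu r)$, then*

$$\mathbb P\big[\rho\le1-C_1/\sqrt\lambda\ \text{ and $M$ is not recovered}\big]\le e^{-c_0\lambda}.$$

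**Corollary 1.5.** *Let $\lambda_*(M)$ be the value of $\lambda$ at which the expected number of lines of cost greater than $1$ equals one. Fix $\varepsilon\in(0,1)$, and take any sequence of $\mu$-incoherent matrices with $n\to\infty$.*

*(a) If $\lambda\ge(1+\varepsilon)\max\{\lambda_*,C_0\log(2\mu r)\}$, the recovery probability tends to $1$.*

*(b) If $\lambda_*\ge C_0\log(2\mu r)$ and $\lambda\le(1-\varepsilon)\lambda_*$, it tends to $0$.*

The assumption on $\lambda$ has the right order.

**Theorem 1.6.** *Let $\log^6n\le r\le n^{1/6}$ and $\mu=r^3$. There is a $\mu$-incoherent matrix $M$ of rank $r$ for which, with probability $1-o(1)$, we have $\rho\le1/2$ if $\lambda\ge8$, and yet $M$ is not a minimizer if $\lambda\le\frac18\log(\mu r)$.*

As in [1], we construct a dual certificate. Taking up the suggestion of [6], we reject atypical lines and handle them separately. On the other lines we run a clipped form of Gross's golfing scheme [3], using the row and column norms of [5]. We then average over the order of the batches, a device that Yan et al. [9] use for the unclipped scheme. Finally we remove the remaining error exactly, using the sparsity of the sample. Trimming heavy lines comes from [10, 11], and our walk count follows [12]. Treating a sparse set of exceptional vertices separately is standard for random graphs [13].

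## 2 Preliminaries

A star denotes a transpose or adjoint. We write $\|Z\|$ and $\|Z\|_F$ for the spectral and Frobenius norms, and $\|Z\|_1$ and $\|Z\|_\infty$ for the sum and the maximum of the absolute entries. The letters $C,c$ denote positive absolute constants that may change between occurrences. Put

$$\ell=\mu r/n,\qquad p=\lambda\ell,\qquad d=np=\lambda\mu r,\qquad E=UV^*.$$

Let $T$ be the range of the orthogonal projection

$$\mathcal P_TZ=UU^*Z+ZVV^*-UU^*ZVV^*.$$

Then $\|\mathcal P_T(e_ie_j^*)\|_F^2\le2\ell$ and $\|\mathcal P_{T^\perp}Z\|\le\|Z\|$. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$.

We view $\Omega$ as a bipartite graph on the $2n$ lines. A line $x$ has neighborhood $N(x)$ and a vector $w_x$, equal to $u_i$ for row $i$ and $v_j$ for column $j$. Its Gram matrix $S_x=\sum_{y\in N(x)}w_yw_y^*$ has mean $pI$, and

$$\rho_x\le t\iff t^2S_x\succeq w_xw_x^*. \tag{2.1}$$

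Let $Q_t=Q_t(\lambda)=\sum_x\mathbb P[\rho_x>t]$. The row costs are independent, and so are the column costs. Hence

$$\mathbb P[\rho\le t]\le e^{-Q_t/2}. \tag{2.2}$$

A *field* $z$ assigns a vector $z_x\in\mathbb R^r$ to each line. Put $\|z\|^2=\sum_x\|z_x\|^2$ and $\|z\|_\infty=\max_x\|z_x\|$. We also write $z=(A,A')$, where the two $n\times r$ matrices list the vectors of the rows and of the columns. Define

$$\mathcal AZ=(ZV,Z^*U),\qquad\text{so that}\qquad \mathcal A^*(A,A')=AV^*+UA'^*.$$

The kernel of $\mathcal A$ is $T^\perp$, and $(\mathcal AE)_x=w_x$.

### 2.1 Useful Theorems

**Theorem 2.1** (Matrix Bernstein [14]). *Let $Z_k$ be independent mean-zero $n_1\times n_2$ matrices with $\|Z_k\|\le L$. Suppose $\sum\mathbb EZ_kZ_k^*$ and $\sum\mathbb EZ_k^*Z_k$ have norm at most $\sigma^2$. Then for $s>0$,*

$$\mathbb P\Big[\big\|\sum Z_k\big\|\ge s\Big]\le(n_1+n_2)\exp\Big(\frac{-s^2/2}{\sigma^2+Ls/3}\Big).$$

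**Theorem 2.2** (Matrix Laplace Transform [14, Corollary 3.3 and Lemma 5.8]). *Let $Z_k$ be independent with $0\preceq Z_k\preceq LI$. For a fixed symmetric $H$ and $\theta>0$,*

$$\mathbb E\operatorname{tr}\exp\Big(H-\frac\theta L\sum Z_k\Big)\le\operatorname{tr}\exp\Big(H-\frac{1-e^{-\theta}}L\sum\mathbb EZ_k\Big).$$

In particular, a scalar sum with mean $m$ is below $m/2$ with probability at most $e^{-m/8L}$.

**Theorem 2.3** (Pinelis [15]). *Let $\xi_k$ be independent mean-zero Euclidean vectors with $\|\xi_k\|\le1$. For fixed $x$,*

$$\mathbb E\cosh\big\|x+\sum\xi_k\big\|\le\cosh\|x\|\cdot\exp\Big(\sum\mathbb E\|\xi_k\|^2\Big).$$

*Proof.* The Hessian of $\cosh\|x\|$ has norm at most $\cosh\|x\|$, and $\cosh\|x+s\xi_k\|\le e^s\cosh\|x\|$ for $s\ge0$. Taylor's formula gives $\mathbb E\cosh\|x+\xi_k\|\le(1+\mathbb E\|\xi_k\|^2)\cosh\|x\|$. Now iterate. □

## 3 Setup

Appendix A proves the first assertion of Theorem 1.4. It also shows that $M$ is recovered if some $Y$ supported on $\Omega$ satisfies

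$$\mathcal AY=\mathcal AE,\qquad\|Y-E\|<1, \tag{3.1}$$

and if

$$\text{no nonzero matrix of the form }UGV^*\text{ vanishes on }\Omega. \tag{3.2}$$

Through Section 6, assume $\lambda\ge C_0\log(2\mu r)$ and put $t=1-C_1/\sqrt\lambda$. We choose $C_0$ last, so $\lambda$, $d$ and $n$ may be assumed large.

A quantity is *negligible* if it is at most $Cd^Ce^{-c\lambda}$, with constants independent of $C_0$. Since $d\le\lambda e^{\lambda/C_0}$, a large $C_0$ makes each of the finitely many negligible quantities below at most $e^{-c\lambda/2}$, and smaller than any prescribed power of $1/d$. An event is *typical* if its complement has negligible probability. A set of lines is *small* if its size divided by $n$ is negligible. By Markov's inequality, a nonnegative variable with negligible mean is typically negligible.

We make two reductions. First, Section 5.2 settles the case $\lambda\ge C_2\log n$, for an absolute constant $C_2$. So assume $\lambda<C_2\log n$. Then $d\le n^{1/100}$, and fixed negative powers of $n$ are negligible.

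Second, if $Q_t>\lambda$, the theorem follows from (2.2). So assume $Q_t\le\lambda$. At least $n/\mu$ rows have $u_i\ne0$, and such a row has infinite cost when it has no samples. Hence $(n/\mu)e^{-2d}\le\lambda$, which gives $d\ge\frac13\log n$.

Call a line *irregular* if $\|S_x-pI\|>p/2$.

**Theorem 3.1.** *The following event $\mathcal G$ is typical:*

1. *all degrees are at most $10d$;*
2. *every set of $s\le n/d^4$ lines spans at most $3s/2$ edges;*
3. *the set of irregular lines is small.*

*Proof.* A given degree exceeds $10d$ with probability at most $(e/10)^{10d}\le n^{-4}$. The second property fails at size $s$ with probability at most

$$(2en/s)^s(esp/6)^{3s/2}\le\big(2d^{3/2}\sqrt{s/n}\big)^s.$$

The base is at most $n^{-1/5}$ for $s\le\sqrt n$, and at most $1/2$ for $s\le n/d^4$. So the sum over $s$ is negligible. Finally, by Theorem 2.1 a line is irregular with probability at most $2re^{-c\lambda}$. □

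## 4 Constructing a Dual Certificate

We **reject** every irregular line. Then, as long as some unrejected line has two rejected neighbors, we reject it too. Let $X$ be the final set. The other lines form the *core*, and $\Omega_c$ is the set of edges inside the core. Each core line has at most one neighbor in $X$.

On $\mathcal G$ the set $X$ is small. Indeed, if there are $a$ irregular lines, the first $4a+1$ rejected lines would span at least $6a+2$ edges, contradicting Theorem 3.1.

The certificate has three parts. The first serves the rejected lines.

**Theorem 4.1.** *Typically, either $\rho>t$, or every line $x$ has cost at most $t$ using only its neighbors outside $X$.*

*Proof.* Fix $x$, condition on $N(x)$, and let $J\subseteq N(x)$ be nonempty. We claim that, for a negligible $\epsilon$,

$$\mathbb P[\mathcal G\text{ and }J\subseteq X\mid N(x)]\le\epsilon^{|J|}. \tag{4.1}$$

Give each regular line of $X$ two previously rejected neighbors as parents. Let $W$ consist of $J$ and all lines reached from it by moving to parents, without ever moving to $x$. Put $s=|W|$.

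The set $W\cup\{x\}$ spans at most $3(s+1)/2$ edges, and each regular line of $W$ supplies two of them. So $W$ has at least $(s-3)/4$ irregular lines. Its earliest line is irregular, so it has at least $s/7$ in every case. At most $s/14$ lines have more than $84$ neighbors in $W\cup\{x\}$, because the degrees there sum to at most $6s$.

Thus at least $s/14$ irregular lines $y\in W$ have at most $84$ such neighbors. For each of them, the part of $S_y$ coming from outside $W\cup\{x\}$ differs from its mean by at least

$$p/2-84\ell-p\ell(s+1)\ge p/4.$$

For fixed $W$, these events are independent of one another, of $N(x)$, and of the edges inside $W$. Each has probability at most $2re^{-c\lambda}$.

The set $W$ is also spanned by a sampled forest rooted at $J$. There are at most $4^s$ plane forests on $s$ vertices, so the expected number of such sampled forests is at most $(4d)^s$. Choosing the lines $y$ costs another factor $2^s$. The probability in (4.1) is therefore at most

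$$\sum_{s\ge|J|}(8d)^s(2re^{-c\lambda})^{s/14},$$

which proves the claim.

Suppose $\rho_x\le t$ but deleting $X$ raises the cost above $t$. Then $N(x)$ is a disjoint union $N'\cup J$, where $N'$ gives cost above $t$ and $\emptyset\ne J\subseteq X$. Also

$$\mathbb P[N(x)=N'\cup J]\le(2p)^{|J|}\,\mathbb P[N(x)=N'].$$

By (4.1), this happens together with $\mathcal G$ with probability at most $\mathbb P[\rho_x>t]\sum_{k\ge1}(2d\epsilon)^k$. The sum over $x$ is negligible, since $Q_t\le\lambda$. □

The second part is an approximate certificate on the core. It is constructed in Section 5.

**Theorem 4.2.** *Typically there is a matrix $Y_2$ supported on $\Omega_c$ such that $\|Y_2-E\|\le C/\sqrt\lambda$ and $\|\mathcal A(Y_2-E)\|$ is negligible.*

The third part removes the remaining error and is constructed in Section 6. Let $\mathcal H$ be the space of fields $(A,A')$ that vanish on $X$ and satisfy $U^*A=A'^*V$. Every field in the range of $\mathcal A$ satisfies this last identity.

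**Theorem 4.3.** *Typically, for every $z\in\mathcal H$ there is a matrix $Y_3$ supported on $\Omega_c$ with*

$$\mathcal AY_3=z,\qquad\|Y_3\|\le16\max\big\{\|z\|_\infty/\sqrt p,\ d^C\|z\|\big\}.$$

*Proof of Theorem 1.4.* Assume these typical events and $\rho\le t$. For each $x\in X$, write the coefficients from Theorem 4.1 into line $x$ of a matrix $Y_1$. Its support is a union of vertex-disjoint stars, so $\|Y_1\|\le t$. Moreover $(\mathcal AY_1)_x=w_x$ for $x\in X$. Hence

$$z=\mathcal A(E-Y_1-Y_2)\in\mathcal H.$$

For $Z$ supported on $\Omega$, the degree bound gives $\|\mathcal AZ\|^2\le20d\ell\|Z\|_F^2$. Since $\ell\le d/n$, it follows that

$$\|\mathcal AZ\|\text{ is negligible if }\|Z\|_\infty\le1\text{ and $Z$ is supported on edges meeting a small set.} \tag{4.2}$$

Applying this to $Y_1$ shows that $\|z\|$ is negligible.

A core line $x$ contains at most one nonzero entry of $Y_1$. Its part of $Y_2$ has norm at most $C/\sqrt\lambda+\sqrt\ell$, and $\|S_x\|\le3p/2$. Therefore $\|z\|_\infty\le C\sqrt\ell$.

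Theorem 4.3 now gives $Y_3$ with $\|Y_3\|\le C/\sqrt\lambda$. The sum $Y=Y_1+Y_2+Y_3$ has $\mathcal AY=\mathcal AE$ and $\|Y-E\|\le t+C/\sqrt\lambda$. This constant $C$ does not depend on $C_1$, so taking $C_1>C$ gives (3.1).

Finally, suppose $UGV^*$ vanishes on $\Omega$. Each core row has $S_i\succ0$, so $G^*u_i=0$. These $u_i$ span $\mathbb R^r$, because $\ell|X|<1$. Thus $G=0$, proving (3.2). □

## 5 Proof of Theorem 4.2

Sections 5.1 and 5.2 do not use the two reductions of Section 3.

### 5.1 One Clipped Step

Let $\alpha$ range over all rows, columns and single entries. Set $a_\alpha=\ell$ for a line and $a_\alpha=\ell^2$ for an entry. Define

$$h_\alpha(Z)=\frac{\|Z|_\alpha\|}{\sqrt{a_\alpha}},\qquad\mathcal B=\{Z:h_\alpha(Z)\le1\text{ for all }\alpha\},\qquad\Psi(Z)=\sum_\alpha a_\alpha(\cosh h_\alpha(Z)-1).$$

Then $E\in\mathcal B$. The function $\Psi$ is smooth and strictly convex, and $\Psi(Z)\ge\frac32\|Z\|_F^2$. Let $D(R)$ be the minimizer of $\Psi(R-D)$ over $D\in\mathcal B$.

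**Theorem 5.1.** *Let $\mathcal R$ keep each entry independently with probability $q\ge100\ell$ and multiply the kept entries by $1/q$. For any fixed $R$, with $D=D(R)$,*

$$\mathbb E\,\Psi\big(R-D+\mathcal P_T(\mathcal I-\mathcal R)D\big)\le e^{-1/8}\Psi(R).$$

*Proof.* Put $Z=R-D$. Let $g_{ij}$ be the largest of the three values $h_\alpha(Z)$ with $(i,j)\in\alpha$. The matrix $K_{ij}=Z_{ij}/g_{ij}$, with $0/0=0$, lies in $\mathcal B$. Convexity and the optimality of $D$ give

$$\Psi(R)-\Psi(Z)\ge\langle\nabla\Psi(Z),D\rangle\ge\langle\nabla\Psi(Z),K\rangle\ge\sum_{ij}Z_{ij}^2\frac{\sinh g_{ij}}{g_{ij}^2}\ge\frac13\Psi(Z).$$

The last step holds because $(\cosh h-1)/h^2$ is increasing and at most $\sinh h/h^2$. Thus $\Psi(Z)\le\frac34\Psi(R)$. Also $|D_{ij}|\le|R_{ij}|$, since otherwise replacing $D_{ij}$ by $R_{ij}$ would improve $D$.

Let $\Delta=(\mathcal I-\mathcal R)D$. For each $\alpha$, the vector $(\mathcal P_T\Delta)|_\alpha/\sqrt{a_\alpha}$ is a sum of independent mean-zero vectors of norm at most $2\ell/q$. We claim that its total variance satisfies $\sigma_\alpha^2\le2\ell/q\le1/50$.

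For an entry, this follows from $\|D\|_\infty\le\ell$ and $\|\mathcal P_T(e_ie_j^*)\|_F^2\le2\ell$. For row $k$, note that row $k$ of $\mathcal P_T(e_ie_j^*)$ has squared norm at most $\langle u_k,u_i\rangle^2+\ell\mathbf 1_{i=k}$. Therefore

$$\sigma_\alpha^2\le\frac1{q\ell}\sum_{ij}D_{ij}^2\big(\langle u_k,u_i\rangle^2+\ell\mathbf 1_{i=k}\big)\le\frac{2\ell}q.$$

Columns are symmetric. In addition,

$$\sum_\alpha a_\alpha\sigma_\alpha^2=3\,\mathbb E\|\mathcal P_T\Delta\|_F^2\le\frac3{50}\|R\|_F^2\le\frac{\Psi(R)}{25}.$$

Theorem 2.3 now gives

$$\mathbb E\Psi(Z+\mathcal P_T\Delta)\le e^{1/50}\Psi(Z)+2\sum_\alpha a_\alpha\sigma_\alpha^2\le\Big(\frac34e^{1/50}+\frac2{25}\Big)\Psi(R)\le e^{-1/8}\Psi(R).\qquad\square$$

### 5.2 Averaging over the Order of the Batches

Let $k=\lfloor\lambda/200\rfloor$ and $\tau=16/k\le1$. Generate $\Omega$ as the union of $2k$ independent samples of rate $q$, where $1-(1-q)^{2k}=p$. Then $kq\ge p/2$ and $q\ge100\ell$. Let $\mathcal R_1,\dots,\mathcal R_{2k}$ be their rescaled sampling operators.

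For a permutation $\pi$ of the batches, start from $R_0=E$, and for $s=1,\dots,k$ set

$$D_s=\tau D(R_{s-1}/\tau),\qquad\Delta_s=(\mathcal I-\mathcal R_{\pi(s)})D_s,\qquad R_s=R_{s-1}-D_s+\mathcal P_T\Delta_s.$$

Since $E\in\mathcal B$, we have $\Psi(E/\tau)\le3re^{k/16}$. Theorem 5.1 then gives $\mathbb E\|R_k\|_F^2\le2re^{-k/16}$.

Let $\bar Y$, $\bar R$ and $\bar\Delta$ be the averages over $\pi$ of $\sum_s\mathcal R_{\pi(s)}D_s$, $R_k$ and $\sum_s\Delta_s$. The matrix $\bar Y$ is supported on $\Omega$, and $\|\bar Y\|_\infty\le16\ell/q\le1$. Summing the recursion gives

$$\bar Y=E-\bar R-\mathcal P_{T^\perp}\bar\Delta,\qquad\mathbb E\|\bar R\|_F^2\le2re^{-k/16}. \tag{5.1}$$

The matrix $D_s$ depends only on $\pi(1),\dots,\pi(s-1)$. Given these indices, $\pi(s)$ has the same law as each of $\pi(k+1),\dots,\pi(2k)$. Consequently

$$\bar\Delta=\mathbb E_\pi(\mathcal I-\bar{\mathcal R})F,\qquad\text{where}\quad\bar{\mathcal R}=\frac1k\sum_{s>k}\mathcal R_{\pi(s)},\quad F=\sum_{s\le k}D_s\in16\mathcal B.$$

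For each fixed $\pi$, the matrix $F$ is independent of $\bar{\mathcal R}$. So for every nonnegative convex function $\Gamma$,

$$\mathbb E\,\Gamma(\bar\Delta)\le\sup_{F\in16\mathcal B}\mathbb E\,\Gamma\big((\mathcal I-\bar{\mathcal R})F\big). \tag{5.2}$$

The noise of all $k$ steps has been replaced by that of a single sample of rate about $p/2$.

**The case $\lambda\ge C_2\log n$.** Take $\Gamma(Z)=(\|Z\|-\frac14)_+$. Theorem 2.1 applies to $(\mathcal I-\bar{\mathcal R})F$ with $L=32/\lambda$ and $\sigma^2=512/\lambda$, and it also applies to $\mathcal P_T\mathcal P_\Omega\mathcal P_T-p\mathcal P_T$. Together with (5.1) and (5.2), this shows that with probability $1-Cn^2e^{-c\lambda}$,

$$\|\bar\Delta\|\le\tfrac12,\qquad\|\bar R\|_F\le\sqrt p/10,\qquad\mathcal P_T\mathcal P_\Omega\mathcal P_T\succeq\tfrac p2\mathcal P_T.$$

The last bound gives (3.2). It also gives a least squares solution $Y'$ supported on $\Omega$ with $\mathcal P_TY'=\mathcal P_T\bar R$ and $\|Y'\|_F\le\sqrt2/10$. Then $\bar Y+Y'$ satisfies (3.1). For large $C_2$ this proves Theorem 1.4 in the range covered by [8, 9].

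### 5.3 Trimming

We now use the reductions of Section 3. In particular $kq\le p\le n^{-1/2}$.

**Theorem 5.2.** *Let $G$ be an $n\times n$ matrix with independent, symmetrically distributed entries. Suppose $|G_{ij}|\le\sigma$, $\mathbb P[G_{ij}\ne0]\le n^{-1/2}$, and each line has expected squared norm at most $\sigma^2$. Obtain $\hat G$ by zeroing every line of $G$ of norm greater than $\sigma$. For large $n$, $\mathbb P[\|\hat G\|>60\sigma]\le n^{-3}$.*

*Proof.* Let $s=\lceil\log n\rceil$, and expand $\mathbb E\operatorname{tr}(\hat G\hat G^*)^s$ over closed walks of length $2s$. Trimming depends only on absolute values, so only walks using each edge an even number of times contribute. Charge the factor $G_{ij}^2$ to each odd-numbered use of an edge. There are $s$ such uses. Each step has one of four types:

1. an even-numbered use of an edge;
2. an odd-numbered use of an old edge;
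3. a new edge to a new vertex;
4. a new edge to an old vertex.

Fix the starting vertex and the sequence of types, with $g$ steps of type 4. We sum over the walk one step at a time, revealing each edge when it is first used.

The graph of the walk has cycle space of dimension $g$. The edges used an odd number of times so far therefore split into a path from the start to the current vertex and at most $g$ cycles. So a step of type 1 has at most $2g+1$ choices.

At a step of type 2, we keep from the trimming only the condition that the revealed edges at the current vertex have total squared weight at most $\sigma^2$. The step then contributes at most $\sigma^2$. By independence, types 3 and 4 contribute in expectation at most $\sigma^2$ and $(s+1)n^{-1/2}\sigma^2\le e^{-s/4}\sigma^2$. Hence

$$\mathbb E\|\hat G\|^{2s}\le n\,4^{2s}\sigma^{2s}\max_{g\ge0}\big((2g+1)e^{-g/4}\big)^s\le n(8\sigma)^{2s}.$$

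Markov's inequality finishes the proof. □

*Proof of Theorem 4.2.* Put $\sigma=64/\sqrt\lambda$, and let $\Gamma(Z)$ be the distance in $\|\cdot\|_1$ from $Z$ to the spectral ball of radius $60\sigma$. This function is convex and even. For $F\in16\mathcal B$, symmetrization gives

$$\mathbb E\Gamma\big((\mathcal I-\bar{\mathcal R})F\big)\le\mathbb E\Gamma(G'),$$

where $G'$ is $2\bar{\mathcal R}F$ with independent random signs on its entries.

Let $G$ keep the entries of $G'$ that were sampled by exactly one of the $k$ batches. Then $\mathbb E\|G'-G\|_1\le32n^2\ell kq\le32d^2$. The entries of $G$ satisfy $G_{ij}^2\le\sigma^2/\lambda$, and each line has expected squared norm at most $\sigma^2/2$. So a given line is trimmed with probability at most $2e^{-c\lambda}$. Cauchy–Schwarz gives $\mathbb E\|G-\hat G\|_1\le Cnde^{-c\lambda}$, and Theorem 5.2 gives $\mathbb E\Gamma(\hat G)\le1/n$.

By (5.2), typically

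$$\bar\Delta=\Delta'+B,\qquad\|\Delta'\|\le60\sigma,\qquad\|B\|_1/n\text{ is negligible}.$$

The lines on which $B$ has absolute sum greater than $1/d$ form a small set $X'$. Let $\mathcal Z$ zero all lines in $X\cup X'$, and put $Y_2=\mathcal Z\bar Y$. By (5.1),

$$Y_2-E=(\mathcal ZE-E)-\mathcal Z\bar R-\mathcal Z\mathcal P_{T^\perp}\Delta'-\mathcal ZB+\mathcal Z\mathcal P_TB.$$

The first two terms have negligible Frobenius norm. The third has spectral norm at most $60\sigma$. The fourth has spectral norm at most $1/d$, by its row and column sums. For the last, a row of $B$ with absolute sum $\beta\le1$ gives a row of $BV$ with squared norm at most $\ell\beta$, and likewise for columns. The formula for $\mathcal P_T$ therefore gives

$$\|\mathcal Z\mathcal P_TB\|_F\le2\sqrt{\ell\|B\|_1}+\ell\|B\|_1,$$

which is negligible. Thus $\|Y_2-E\|\le C/\sqrt\lambda$. Finally,

$$\mathcal A(Y_2-E)=-\mathcal A\bar R-\mathcal A(\bar Y-\mathcal Z\bar Y)$$

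has negligible norm by (5.1) and (4.2). □

## 6 Proof of Theorem 4.3

Let $n_0=\lfloor n/d^6\rfloor$. Write $\mathcal A_c$ for the restriction of $\mathcal A$ to matrices supported on $\Omega_c$, so that $\mathcal A_c^*=\mathcal P_{\Omega_c}\mathcal A^*$. Core lines have $S_x\preceq\frac32pI$. Every $L\in T$ equals $\mathcal A^*z$ for the field $z=(LV,(I-VV^*)L^*U)$, which has norm $\|L\|_F$. Hence

$$\|\mathcal A_c^*z\|_F\le2\sqrt p\,\|z\|\ \text{ for all }z,\qquad\|\mathcal P_{\Omega_c}L\|_F\le2\sqrt p\,\|L\|_F\ \text{ for }L\in T. \tag{6.1}$$

We first treat fields with small support.

**Theorem 6.1.** *On $\mathcal G$, let $z$ be supported on a set $J$ of at most $n_0$ core lines. There is a matrix $Y$ supported on $\Omega_c$ with $\mathcal AY=z+z'$ and*

$$\|Y\|\le\frac{7\|z\|_\infty}{\sqrt p},\qquad\|Y\|_F\le\frac{2\|z\|}{\sqrt p},\qquad\|z'\|_\infty\le\frac{6\|z\|_\infty}{\sqrt\lambda},\qquad\|z'\|\le\frac{4\|z\|}{\sqrt\lambda}.$$

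*Proof.* The edges meeting $J$ involve at most $11dn_0\le n/d^4$ lines. So every subgraph they form has a vertex of degree at most $3$. Deleting such vertices in turn orients these edges with all out-degrees at most $3$.

Each $x\in J$ uses its incoming core edges. It loses at most four edges, so the remaining Gram matrix is at least $pI/4$. It can therefore represent $z_x$ with coefficients of norm at most $2\|z_x\|/\sqrt p$. Place these coefficients in $Y$.

The part of $Y$ chosen by rows has at most three nonzero entries per column, so its spectral norm is at most $\sqrt3$ times its largest row norm. The part chosen by columns is symmetric. Each $z'_x$ is a sum over at most three outgoing edges, each contributing an entry of $Y$ times a vector of norm at most $\sqrt\ell$. The four bounds follow. □

**Theorem 6.2.** *Typically $\|\mathcal A_c^*z\|_F\ge10^{-3}\sqrt p\,\|z\|$ for all $z\in\mathcal H$.*

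*Proof.* Call $L\in T$ *flat* if $\frac12\le\|L\|_F\le2$ and $\|L\|_\infty\le2\sqrt{\ell/n_0}$. We first show that typically

$$\|\mathcal P_{\Omega_c}L\|_F>\sqrt p/160\quad\text{for all flat }L. \tag{6.2}$$

Generate $\Omega$ as the union of independent samples $\Omega',\Omega''$ of equal rate, which is at least $p/2$. Let $T_0\subseteq T$ be spanned by the eigenvectors of $\mathcal P_T\mathcal P_{\Omega'}\mathcal P_T$ with eigenvalue below $p/4$. Theorem 2.2, with summand bound $2\ell$ and $\theta=1$, gives

$$\mathbb E\dim T_0\le2nr\exp\big(\lambda/8-(1-e^{-1})\lambda/4\big)\le2nre^{-c\lambda}.$$

So typically $\dim T_0\le n_0$. Cover the ball of radius $2$ in $T_0$ by $161^{n_0}$ balls of radius $1/40$. This shows that the flat matrices within distance $1/40$ of $T_0$ have a $1/10$-net of at most $161^{n_0}$ flat matrices, determined by $\Omega'$.

For each net point $L'$, the scalar case of Theorem 2.2 gives $\|\mathcal P_{\Omega''}L'\|_F\ge\sqrt p/4$ except with probability $e^{-\lambda n_0/256}$. So typically this holds throughout the net. On $\mathcal G$, every flat $L$ also has

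$$\|\mathcal P_{\Omega\setminus\Omega_c}L\|_F^2\le40d\ell|X|/n_0\le p/160^2.$$

Suppose a flat $L$ violates (6.2). Then $\|\mathcal P_{\Omega'}L\|_F\le\sqrt p/80$, so $L$ is within $1/40$ of $T_0$. For a nearby net point $L'$, (6.1) gives

$$\frac{\sqrt p}4\le\|\mathcal P_\Omega L'\|_F\le\frac{\sqrt p}{160}+\frac{\sqrt p}{160}+\frac{2\sqrt p}{10},$$

a contradiction. This proves (6.2).

Now suppose $z=(A,A')\in\mathcal H$ has $\|z\|=1$ and $\|\mathcal A_c^*z\|_F<10^{-3}\sqrt p$. Let $z_J$ be its restriction to $J=\{x:\|z_x\|^2>1/n_0\}$. Applying Theorem 6.1 to $z_J$ gives

$$\|z_J\|^2=\langle\mathcal A_c^*z,Y\rangle-\langle z,z'\rangle\le\big(0.002+4/\sqrt\lambda\big)\|z_J\|.$$

Thus $\|z_J\|\le0.0025$. The identity defining $\mathcal H$ gives $\|\mathcal A^*z\|_F^2=1+2\|U^*A\|_F^2\ge1$. Since $\|\mathcal A^*\|\le\sqrt2$, the matrix $L=\mathcal A^*(z-z_J)$ is flat. But (6.1) gives $\|\mathcal P_{\Omega_c}L\|_F\le0.006\sqrt p$, contradicting (6.2). □

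*Proof of Theorem 4.3.* Let $\mathcal M=\mathcal I-\mathcal A_c\mathcal A_c^*/(4p)$. By (6.1), $0\preceq\mathcal M\preceq\mathcal I$. This operator preserves $\mathcal H$. By Theorem 6.2, there is an absolute integer $b$ such that $\mathcal M^b$ has norm at most $1/8$ on $\mathcal H$. The degree bound gives

$$\|\mathcal Mz\|_\infty\le(1+5d/\lambda)\|z\|_\infty\le d\|z\|_\infty.$$

Put $\Lambda=d^{b+1}$ and define the norm

$$\nu(z)=\max\{\|z\|_\infty,\ \Lambda\|z\|/\sqrt{n_0}\}.$$

Suppose $z\in\mathcal H$ and $\nu(z)=1$. The set $J=\{x:\|z_x\|>1/\Lambda\}$ has at most $n_0$ elements. Theorem 6.1 gives $Y'$ with $\mathcal AY'=z_J+z'$ and $\|Y'\|\le7/\sqrt p$. For the rest of the field, $y=z-z_J$, set

$$Y''=\frac1{4p}\mathcal A_c^*\sum_{s=0}^{b-1}\mathcal M^sy.$$

Its entries are at most $\sqrt\ell/(2pd)$ in absolute value, so $\|Y''\|\le5\sqrt\ell/p\le1/\sqrt p$. The new residual is

$$z^+=z-\mathcal A(Y'+Y'')=\mathcal M^by-z'\in\mathcal H.$$

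It satisfies $\|z^+\|_\infty\le1/d+6/\sqrt\lambda\le1/2$. Moreover $y-z'=z-\mathcal AY'\in\mathcal H$, so

$$\|z^+\|=\|\mathcal M^b(y-z')-(\mathcal I-\mathcal M^b)z'\|\le\tfrac18(\|z\|+\|z'\|)+\|z'\|\le\tfrac12\|z\|.$$

Thus one step halves $\nu$ at spectral cost $8\nu(z)/\sqrt p$. Repeating it and summing gives $\mathcal AY_3=z$ with $\|Y_3\|\le16\nu(z)/\sqrt p$. Finally, $\Lambda/\sqrt{n_0p}\le d^{b+4}$. □

## 7 Proofs of the Threshold Results

Recovery is preserved when samples are added. We also use the following bound. For $\lambda>1$ and any $t>0$, apply Theorem 2.2 with $\theta=\log\lambda$ and $H=\theta w_xw_x^*/(t^2\ell)$. By (2.1),

$$\mathbb P[\rho_x>t]\le\Big(r-1+\lambda^{\|w_x\|^2/(t^2\ell)}\Big)e^{1-\lambda}. \tag{7.1}$$

### 7.1 Proof of Theorem 1.2

Take $c_*=1/(4C_0)$. By monotonicity we may assume $\omega=o(\log n)$ and equality in the conditions on $\lambda$. Then $\frac12\log n\le\lambda\le3\log n$, and Theorem 1.4 applies. Put $t=1-C_1/\sqrt\lambda$. Recovery follows from $Q_t\to0$, and by (2.2) failure follows from $Q_1\to\infty$.

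**Upper bound in (a).** Here $U=V$. Let $N\subseteq[n]$ be a random set of rate $p$, and put $S=\sum_{j\in N}u_ju_j^*$. Let $\tilde\rho_i$ be the cost of representing $u_i$ using $N\setminus\{i\}$. It is independent of whether $i\in N$, and removing $i$ can only increase the cost. So

$$Q_t\le\frac2p\,\mathbb E\,\#\{i\in N:\tilde\rho_i>t\}. \tag{7.2}$$

For each index counted here, the Sherman–Morrison formula for the pseudoinverse $S^+$ gives

$$u_i^*S^+u_i=\frac{\tilde\rho_i^2}{1+\tilde\rho_i^2}\ge\frac12-\frac{C_1}{\sqrt\lambda},$$

where the fraction is $1$ if $\tilde\rho_i=\infty$. Let $\kappa=2+1/\log\lambda$, and let $K$ be the positive part of $S^+-I/(\kappa\ell)$. Then each counted index has

$$u_i^*Ku_i\ge\frac12-\frac{C_1}{\sqrt\lambda}-\frac1\kappa\ge\frac1{10\log\lambda}.$$

On the other hand, summing over the eigenvalues $s$ of $S$,

$$\sum_{i\in N}u_i^*Ku_i=\operatorname{tr}KS\le\sum_s(\kappa-s/\ell)_+\le\frac{\lambda^\kappa}{\log\lambda}\operatorname{tr}\lambda^{-S/\ell}.$$

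Theorem 2.2 bounds the expectation of the last trace by $re^{1-\lambda}$, and $\lambda^\kappa=e\lambda^2$. Substituting in (7.2) gives

$$Q_t\le20e^2\,\frac n\mu\,\lambda e^{-\lambda}=O(e^{-\omega}).$$

**Lower bound in (a).** Let $b=\lfloor1/\ell\rfloor+1$, so that $rb\le n$. Since $1/b<\ell$, there is a unit vector in $\mathbb R^b$ with distinct positive entries, all at most $\sqrt\ell$. Let the columns of $U$ be copies of it on $r$ disjoint blocks, and take $M=UU^*$.

Suppose the only sample of row $i$ within its own block is at a column $j$ with $\|u_j\|<\|u_i\|$. Then $\rho_i>1$. Hence

$$Q_1\ge r\binom b2p(1-p)^{b-1}\ge c\,\frac n\mu\,\lambda e^{-\lambda}\ge ce^\omega.$$

**Upper bound in (b).** We have $\lambda^{1/t^2}\le2\lambda$, and $(2\lambda)^s\le1+2\lambda s$ for $s\in[0,1]$. Since $\sum_x\|w_x\|^2/\ell=2n/\mu$, summing (7.1) gives

$$Q_t\le(2rn+4\lambda n/\mu)e^{1-\lambda}=O(e^{-\omega}).$$

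**Lower bounds in (b).** We use the missed-block argument of [2]. Let $V$ be the block matrix above, and take $M=AV^*$ with $A$ uniform in $\{\pm1\}^{n\times r}$. By Theorem 2.1, $A^*A\succeq nI/2$ with probability $1-o(1)$. On that event $M$ has rank $r$ and is $\mu$-incoherent.

The sign $A_{ik}$ is unobserved when row $i$ misses block $k$. The number of such signs is binomial with mean $rn(1-p)^b$, which tends to infinity if $\lambda\le\log(rn)-\omega$. Every algorithm then has average success probability $o(1)$, and hence success probability $o(1)$ on some incoherent $M$. Combining this with (a) finishes the proof, because

$$\lambda_{\rm gen}\le\max\{\log(rn),\lambda_{\rm psd}\}+\log2.\qquad\square$$

### 7.2 Proof of Corollary 1.5

The function $Q_1$ is a decreasing polynomial in $p$. It is at least $2$ at $p=0$ and vanishes at $p=1$, so $\lambda_*$ is well defined.

Put $\lambda_1=\max\{\lambda_*,C_0\log(2\mu r)\}$. We may assume $\lambda_1\ell\le1$, since otherwise there is nothing to prove. Then $\lambda_1\to\infty$. If not, $\mu$ and $d$ stay bounded along a subsequence, and the unsampled rows contradict $Q_1(\lambda_1)\le1$.

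Write $f_x(\lambda)=\mathbb P[\rho_x>1]$. By (7.1), $f_x(\lambda_1)\le e^{-\lambda_1/2}$. An increasing event in a finite product space satisfies $\mathbb P_{s^\gamma}\le(\mathbb P_s)^\gamma$ for $\gamma\ge1$, where the subscript is the inclusion probability [16, Theorem 2.38]. Apply this to the set of unsampled positions. Since $1-\gamma p\le(1-p)^\gamma$, we get $f_x(\gamma\lambda)\le f_x(\lambda)^\gamma$.

In case (b), this gives $Q_1((1-\varepsilon)\lambda_*)\ge e^{\varepsilon\lambda_*/2}\to\infty$, so recovery fails.

For (a), take $\gamma=\sqrt{1+\varepsilon}$. The same inequality gives $Q_1(\gamma\lambda_1)\to0$. Put $t=1-C_1/\sqrt{\gamma^2\lambda_1}$, and suppose $\rho_x>t$ at rate $\gamma^2\lambda_1$. By (2.1), some vector $y$ has $y^*S_xy<t^{-2}\langle w_x,y\rangle^2$. Keep each sample with probability $1/\gamma$. By Markov's inequality, the new cost exceeds $1$ with probability at least $1-1/(\gamma t^2)$. Therefore

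$$Q_t(\gamma^2\lambda_1)\le\frac{Q_1(\gamma\lambda_1)}{1-1/(\gamma t^2)}\to0,$$

and Theorem 1.4 applies. □

### 7.3 Proof of Theorem 1.6

Put $a=\lceil\log^2n/\ell\rceil$ and $b=\lfloor n/2r\rfloor$. The columns of $U$ are the normalized indicators of disjoint sets $I_1,\dots,I_r$, with $|I_1|=a$ and $|I_k|=b$ for $k\ge2$. The nonzero vectors $v_j$ are:

- $r$ *special* vectors, which are orthogonal, have norm $\sqrt\ell$, and include $v_1=\sqrt{\ell/r}\,(1,\dots,1)$;
- $b$ copies of $\sqrt{(1-\ell)/b}\,e_1$;
- for each $k\ge2$, $b$ *weak* copies of $e_k/(b\sqrt\ell)$, and $\lceil1/\ell\rceil$ equal *strong* multiples of $e_k$ with total squared norm $1-\ell-1/(b\ell)$.

There are at most $n$ of these vectors, $V^*V=I$, and $M=UV^*$ is $\mu$-incoherent. For $\lambda\ge8$, with probability $1-o(1)$ every line samples between half and twice its expected number of entries from each of the groups of size $a$ or $b$.

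Take $\lambda=8$. Every column has $S_j\succeq4\ell I$, so its cost is at most $1/2$. For a row in $I_k$ with $k\ge2$, the sampled weak vectors of type $k$ have total squared norm at least $4/b$, so its cost is at most $1/2$. Rows in $I_1$ have cost $O(1/\log n)$, and all other rows have cost zero.

Now take $\lambda=\frac18\log(\mu r)=\frac12\log r$. Column $1$ has at most $2pa=O(\log^3n)$ neighbors in $I_1$. Each of them samples another special column with probability at most $rp\le\lambda n^{-1/6}$. Each misses all strong vectors of type $k$ with probability $(1+o(1))r^{-1/2}$, independently over $k$. So with probability $1-o(1)$, every such neighbor $i$ samples no other special column and misses some strong type $k\ge2$.

Suppose $M$ is a minimizer. By Appendix A, there is a matrix $Y$ supported on $\Omega$ with $\|Y\|\le1$, $YV=U$ and $Y^*U=V$. For each such $i$, coordinate $k$ of $\sum_jY_{ij}v_j=u_i$ gives

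$$|Y_{i1}|\sqrt{\ell/r}\le\frac{\sqrt{2pb}}{b\sqrt\ell}=\sqrt{2\lambda/b}.$$

The first coordinate of $\sum_iY_{i1}u_i=v_1$ gives $\sum_{i\in I_1}Y_{i1}=\sqrt{a\ell/r}$. This sum has at most $2pa$ nonzero terms, so $b/a\le8\lambda^3r^2$. But $b/a\sim r^3/(2\log^2n)$ and $r\ge\log^6n$, a contradiction. □

## 8 Discussion

Positive semidefiniteness enters only in (7.2). The vector that a row must represent comes from the same family as the vectors it samples, so all failures can be counted in one random set.

This has a consequence for identifiability. When $\lambda_{\rm psd}+\omega\le\lambda\le\log(rn)-\omega$, the block example of Section 7.1 has, with probability $1-o(1)$, a row that misses a whole block. It then has infinitely many completions of rank at most $r$, and nuclear norm minimization still recovers it. Arguments that require sampling to be injective on $T$, such as those of [1, 8, 9], cannot reach this range.

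Three questions remain open. Our constant $c_*$ is small, and we have not proved Theorem 1.2 for larger powers of $n$. The example in Theorem 1.6 is not positive semidefinite, so Theorem 1.4 may hold for positive semidefinite matrices with $\lambda$ only a large constant. Finally, we have not determined the threshold when symmetry and positivity are imposed as constraints in (1.1).

## A Proof that M is the minimum

Suppose $Y$ is supported on $\Omega$ and satisfies (3.1). Then $Y=E+W$ with $W\in T^\perp$ and $\|W\|<1$. So $\|Y\|=1$, and unit vectors $a,b$ can satisfy $a^*Yb=1$ only if they lie in the ranges of $U$ and $V$ respectively.

Let $Z=\sum_ks_ka_kb_k^*$ be the compact singular value decomposition of a minimizer of (1.1). Since $Z$ agrees with $M$ on $\Omega$,

$$\|Z\|_*\le\|M\|_*=\langle Y,M\rangle=\langle Y,Z\rangle=\sum_ks_k\,a_k^*Yb_k\le\|Z\|_*.$$

Equality holds in every term, so $Z-M$ has the form $UGV^*$. By (3.2), $Z=M$.

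Conversely, suppose $M$ is a minimizer. By convex optimality, some subgradient $Y$ of the nuclear norm at $M$ is supported on $\Omega$. These subgradients are the matrices $E+W$ with $W\in T^\perp$ and $\|W\|\le1$ [1, Section 3]. Hence $\|Y\|\le1$, $YV=U$ and $Y^*U=V$. Each line $x$ of $Y$ then represents $w_x$ with coefficients of norm at most $1$, so $\rho\le1$. □
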